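# Sharp Trade-off Between Measurements and Iterations of Orthogonal Matching Pursuit for Near-Isometric Matrices in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under the restricted isometry property (RIP), orthogonal matching pursuit (OMP) recovers all $K$-sparse signals in a constant multiple of $K$ iterations. We ask how far this number can be reduced by the best choice of an $m\times n$ RIP matrix. We consider $K+w$ iterations, where $K\to\infty$, $\log K=o(\log n)$, $\log^{16}n=o(w)$ and $w=o(K)$. In the first part, we show that *every* matrix with isometry constant $\delta_K\to0$ needs $m\ge(2-o(1))K^2\log n/w$ rows for OMP to recover all $K$-sparse signals. The same order is necessary when $\delta_K$ is merely bounded away from one. In the second part, we show that random sign matrices attain the constant $2$. In this regime, therefore, no design with $\delta_K\to0$ improves on a random one, even in the leading constant.

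**Index Terms**—Sparse recovery, orthogonal matching pursuit (OMP), restricted isometry property (RIP), lower bound, uniform recovery

## I. INTRODUCTION

The task in sparse recovery is to reconstruct a vector $\mathbf x\in\mathbb R^n$ with at most $K$ nonzero entries from
$$\mathbf y=\Phi\mathbf x,\tag{1}$$
where the sensing matrix $\Phi\in\mathbb R^{m\times n}$ has columns $\phi_i$ and $m\ll n$. OMP [3] searches greedily for the support $T$ of $\mathbf x$. Starting from $T^0=\emptyset$ and $\mathbf r^0=\mathbf y$, it repeats three steps while the residual is nonzero:

- Choose an index $t^k$ maximizing $|\langle\mathbf r^{k-1},\phi_i\rangle|$.
- Set $T^k=T^{k-1}\cup\{t^k\}$.
- Fit $\mathbf y$ by least squares on $T^k$, and call the residual $\mathbf r^k$.

Ties may be broken by any rule. A selection is *wrong* if $t^k\notin T$. We write $E_K(\Phi)$ for the least $w\ge0$ such that, for every $K$-sparse signal, OMP selects the whole support within $K+w$ iterations, and we set $E_K(\Phi)=\infty$ if there is no such $w$.

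Most guarantees for OMP use the isometry constant $\delta_K$ [4], the least $\delta$ such that
$$(1-\delta)\|\mathbf x\|_2^2\le\|\Phi\mathbf x\|_2^2\le(1+\delta)\|\mathbf x\|_2^2\tag{2}$$
for all $K$-sparse $\mathbf x$. Mo proved that $\delta_{K+1}<1/\sqrt{K+1}$ is a sharp condition for $E_K(\Phi)=0$ [5]. Zhang showed that $30K$ iterations suffice under a constant isometry bound [6]; see also [7], [8]. Wang and Shim [1] reduced this to $6K$. More precisely, they showed that for unit-norm columns and $\delta_{\lceil8.93K\rceil}<0.03248$, the set $\Gamma^k=T\setminus T^k$ satisfies
$$T\subseteq T^{k+6|\Gamma^k|}.\tag{3}$$
They later obtained $\lceil2.8K\rceil$ iterations under a smaller isometry constant [2]. Livshitz and Temlyakov used (3) to reach $\lceil(1+\varepsilon)K\rceil$ iterations for signals with random coefficients [9].

The negative results are narrower. The examples in [5] are specially built bad matrices. Donoho [10] and Rauhut [11] showed that OMP makes a wrong selection for certain random ensembles. Neither kind of result limits what a well-designed matrix can achieve when extra iterations are allowed.

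In this paper, we study the best constant that can replace $6$ in (3) for a matrix of given size. We have two main results:

- In the first part, we prove that every sequence of matrices with $\delta_K\to0$ satisfies
$$E_K(\Phi)\ge(2-o(1))\frac{K^2\log(n/m^2)}{m}$$
in the range (5) below. If $\delta_K\le\delta<1$, the bound holds with a positive constant in place of $2$ (**Theorem 2.1**).
- In the second part, we prove that when $K\log n=o(m)$, random sign matrices satisfy (3) with $6$ replaced by $1+(2+o(1))K\log(nK^2)/m$ (**Theorem 3.1**). The two bounds agree, constant included, when $\log K=o(\log n)$ (**Corollary 3.2**).

Section II gives the lower bound, Section III gives the matching upper bound, and Section IV concludes.

We use the following notation. A prime denotes transposition, $\mathbf G=\Phi'\Phi$, $\mathbf H=\mathbf G-\mathbf I$, and $\bar K=\lfloor K/2\rfloor$. The submatrix with columns in $S$ is $\Phi_S$, the projection onto its span is $\mathbf P_S$, and $\mathbf P_S^\perp=\mathbf I-\mathbf P_S$. For weights $\pi_i\ge0$, we put
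$$\Sigma_\pi=\sum_i\pi_i\phi_i\phi_i',\qquad\langle f,g\rangle_\pi=\sum_i\pi_if_ig_i,\qquad\|f\|_\pi^2=\langle f,f\rangle_\pi.$$
Also, $(t)_-=\max(-t,0)$, and logarithms are natural. Limits are taken as $K\to\infty$. The constants $C$ and $c$ depend only on parameters declared fixed.

## II. LOWER BOUND ON THE NUMBER OF ITERATIONS

### A. Necessary Condition

Define
$$\ell=\log(n/m^2),\qquad N_0=K^2\ell/m.\tag{4}$$
Throughout this section we assume
$$\ell\to\infty,\qquad\ell^{16}=o(N_0),\qquad N_0=o(K).\tag{5}$$
The last condition is the same as $K\ell=o(m)$.

*Theorem 2.1:* Let $\Phi\in\mathbb R^{m\times n}$ be any sequence of matrices whose dimensions satisfy (5).

1) If $\delta_K\to0$, then $E_K(\Phi)\ge(2-o(1))N_0$.
2) If $\delta_K\le\delta$ for a fixed $\delta<1$, then $E_K(\Phi)\ge c(\delta)N_0$ for large $K$, where $c(\delta)>0$.

Nothing is assumed about how $\Phi$ was generated. In particular, part 2) covers all matrices of these dimensions that satisfy the hypothesis of (3).

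### B. Preliminaries

*Lemma 2.2 (A standard consequence of RIP):* For $|S|\le\bar K$ and any $\mathbf z\in\mathbb R^n$,
$$\|(\mathbf{Hz})_S\|_2\le\delta_K\big(\|\mathbf z\|_2+\|\mathbf z\|_1/\sqrt{\bar K}\big).$$

*Proof:* Split $\mathbf z$ into blocks of size $\bar K$ in decreasing order of magnitude. Each block contributes at most $\delta_K$ times its $\ell_2$-norm. These norms sum to at most $\|\mathbf z\|_2+\|\mathbf z\|_1/\sqrt{\bar K}$. ∎

We call $\mathbf u\in\mathbb R^n$ an *$N$-decoy* if $\|\mathbf{Gu}\|_\infty\le1$ and at least $N$ entries of $\mathbf{Gu}$ have modulus one. A decoy need not be sparse, but it can be turned into a sparse signal that misleads OMP.

*Proposition 2.3:* Let $\mathbf u$ be an $N$-decoy, where $N\to\infty$ and $N=o(K)$.

1) For each $\delta<1$ there is $a=a(\delta)\in(0,1)$ such that, if $\delta_K\le\delta$, $\|\mathbf u\|_1\le aK$ and $\|\mathbf u\|_2^2\le aN$, then $E_K(\Phi)\ge aN$ for large $K$.
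2) If $\delta_K\to0$, $\limsup\|\mathbf u\|_1/K<1$ and $\|\mathbf u\|_2^2=o(N)$, then $E_K(\Phi)\ge(1-o(1))N$.

*Proof:* See Appendix A. ∎

In proving Theorem 2.1, we may pass to a subsequence on which, for a fixed $\delta\in(0,1)$,
$$\delta_K\le\delta\quad\text{and}\quad E_K(\Phi)\le2N_0.\tag{6}$$
This forces every large family of columns to have small mean-square correlation.

*Proposition 2.4:* Under (6), for large $K$ and all weights $\pi\ge0$,
$$\|\Sigma_\pi\|_F\le C\sqrt{\ell/m}\,\big(\|\pi\|_1+m\|\pi\|_\infty\big).\tag{7}$$

*Proof:* See Appendix B. ∎

The next proposition supplies one move in the construction of a decoy. We measure its cost with the convex function
$$\varphi_\lambda(h)=\frac{|1+h|^{1+\lambda}-1-(1+\lambda)h}{\lambda}.\tag{8}$$
Note that $\varphi_\lambda(0)=\varphi_\lambda'(0)=0$, and that $\varphi_\lambda''(h)=(1+\lambda)(1+h)^{\lambda-1}$ for $h>-1$.

*Proposition 2.5:* Assume (6). Fix $\kappa\ge1$, $\rho>0$ and $\varepsilon\in(0,\frac12)$, and let $\lambda=\kappa/\ell$. On an index set $A$, let signs $s_i$, numbers $\omega_i\in[e^{-\kappa},e^\kappa]$ and weights $\pi_i>0$ be given, with
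$$e^{-\kappa}/2\le\|\pi\|_1\le2e^\kappa,\qquad\|\pi\|_\infty\le e^\kappa/m^2.$$
Let $\mathcal F\subseteq\mathbb R^A$ be a subspace of dimension at most $3N_0$, and let $J^*$ be a set of at most $K$ indices. For large $K$ there are $j\in A\setminus J^*$ and $q\in\mathbb R^A$, orthogonal to $\mathcal F$ in $\langle\cdot,\cdot\rangle_\pi$, such that
$$\Big|\Big\langle\phi_j,\sum_i\pi_iq_is_i\phi_i\Big\rangle\Big|\ge(1-o(1))\frac\rho K,\tag{9}$$
$$\sum_i\pi_i\omega_i^2\varphi_\lambda(q_i/\omega_i)\le\frac{(1+\varepsilon)\rho^2m}{2(1-\delta)^2K^2\|\pi\|_1},\tag{10}$$
$$\sum_i\pi_i(\omega_i+q_i)_-=o(1/N_0),\qquad\|q\|_\pi^2\le Cm/K^2.\tag{11}$$
The estimates are uniform in $A$, $s$, $\omega$, $\pi$, $\mathcal F$ and $J^*$.

*Proof:* See Appendix C. ∎

### C. Proof of Theorem 2.1

We first describe the idea. We start with unit mass spread over all signed columns and reweight it repeatedly. Each move raises one more correlation to a level near $1/K$ and keeps the earlier ones fixed. Correlations between columns in $\mathbb R^m$ have mean square at least about $1/m$, as in the Welch bound [17]. Shifting the mean of such a variable by $1/K$ costs at most about $m/(2K^2)$ in entropy. An entropy budget of $\ell$ therefore pays for $2N_0$ moves.

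Freezing tight constraints is a device from discrepancy theory [14], [15], and the multiplicative reweighting is in the spirit of stochastic localization [16].

Assume (6), and fix
$$\alpha\in(0,1),\qquad0<\nu<2\alpha^2\Big(\frac{1-\delta}{1+3\delta}\Big)^2.\tag{12}$$
With $N=\lfloor\nu N_0\rfloor$, we will construct an $N$-decoy satisfying
$$\|\mathbf u\|_1\le(\alpha+o(1))K,\qquad\|\mathbf u\|_2^2=o(N).\tag{13}$$

Put $\tau=1/(\alpha K)$ and $\rho=(1+3\delta)/\alpha$. By (12), we can fix $\varepsilon\in(0,\frac12)$, and then $\kappa\ge1$, so that
$$\frac{(1+\varepsilon)\nu\rho^2}{2(1-\delta)^2(1-\varepsilon)^2}\le1-\varepsilon,\qquad e^{-\varepsilon\kappa}\le\frac\varepsilon2.\tag{14}$$
Let $\lambda=\kappa/\ell$, and define the potential
$$\Psi(\mathbf v)=\sum_i|v_i|\,(n|v_i|)^\lambda.$$
Call an index $j$ *tight* if $|(\mathbf{Gv})_j|=\tau$. After $k\le N$ moves, the vector $\mathbf v$ will have at least $k$ tight indices and will satisfy
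$$\begin{gathered}\|\mathbf{Gv}\|_\infty\le\tau,\qquad1-\frac mn\le\|\mathbf v\|_1\le1+k\cdot o(1/N_0),\\\|\mathbf v\|_2\le\frac1m+\frac{Ck}{K\sqrt m},\qquad\log\Psi(\mathbf v)\le(1-\varepsilon)\kappa\frac kN.\end{gathered}\tag{15}$$
By (5), these bounds imply $\|\mathbf v\|_1=1+o(1)$ and $\|\mathbf v\|_2^2=o(N_0/K^2)$.

We start from an extreme point of $\ker\Phi\cap[-1/n,1/n]^n$. At least $n-m$ of its entries equal $\pm1/n$, so (15) holds with $k=0$. Now suppose that (15) holds and that fewer than $N$ indices are tight.

First, we specify the data for Proposition 2.5. Let
$$A=\{i:e^{-\ell}\le n|v_i|\le e^\ell\},\quad s_i=\operatorname{sgn}v_i,\quad\omega_i=(n|v_i|)^\lambda,\quad\pi_i=|v_i|/\omega_i.$$
On $A$ we have $|v_i|\le m^{-2}$ and $\omega_i\in[e^{-\kappa},e^\kappa]$. The entries too small to lie in $A$ have total mass at most $e^{-\ell}$. Those too large have total mass at most $e^{-\kappa}\Psi(\mathbf v)\le\varepsilon/2$. Hence $\|\mathbf v_A\|_1\ge1-\varepsilon$, and the conditions on $\pi$ hold. By the Cauchy–Schwarz inequality,
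$$\|\pi\|_1\ge(1-\varepsilon)^2/\Psi(\mathbf v).\tag{16}$$

Let $\mathcal F$ be spanned by the constant function, the function $\omega$, and the functions $i\mapsto s_iG_{ji}$ for tight $j$. Its dimension is at most $N+1\le3N_0$. Let $J^*$ index the $\bar K$ entries of $\mathbf{Hv}$ of largest modulus. Lemma 2.2 gives
$$|(\mathbf{Gv})_j|\le(2\delta+o(1))/K\quad\text{for }j\in A\setminus J^*.\tag{17}$$

Second, we make the move. Take $q$ and $j$ from Proposition 2.5. For $t\in[0,1]$, replace $v_i$ by $v_i(1+tq_i/\omega_i)$ on $A$. This adds $t\sum_i\pi_iq_is_i\phi_i$ to $\Phi\mathbf v$, so the tight correlations do not change. At $t=1$, (9) and (17) show that the $j$-th correlation exceeds $\tau$ in modulus. We stop at the first $t$ at which a new index becomes tight.

Third, we verify (15). Since $\langle q,1\rangle_\pi=0$, the $\ell_1$-norm increases by exactly $2\sum_i\pi_i(\omega_i+tq_i)_-$, which is $o(1/N_0)$ by (11). The squared $\ell_2$-length of the move is at most $\|\pi\|_\infty\|q\|_\pi^2\le C/(mK^2)$. Since $\langle q,\omega\rangle_\pi=0$, the potential increases by
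$$\lambda\sum_i\pi_i\omega_i^2\varphi_\lambda(tq_i/\omega_i)\le\frac{(1-\varepsilon)\kappa}{\nu N_0}\,\Psi(\mathbf v),\tag{18}$$
where (18) uses convexity, (10), (14), (16) and $\lambda m/K^2=\kappa/N_0$. Thus (15) holds for $k+1$.

After at most $N$ moves, $\mathbf u=\mathbf v/\tau$ is an $N$-decoy satisfying (13). Part 2) of the theorem follows by taking $\alpha=a/2$ and applying part 1) of Proposition 2.3. If $\delta_K\to0$, we may take $\delta$ arbitrarily small and $\alpha$ arbitrarily close to one. Then $\nu$ can be arbitrarily close to $2$, and part 2) of Proposition 2.3 gives part 1) of the theorem. ∎

## III. PERFECT RECONSTRUCTION VIA RANDOM SIGN MATRICES

### A. Sufficient Condition

*Theorem 3.1:* Suppose that $n\ge m$ and $K\log n=o(m)$. Let $\Phi$ have independent entries, uniform on $\{\pm1/\sqrt m\}$. With probability tending to one, $\delta_{9K}=o(1)$ and, for all $K$-sparse signals and all $k$,
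$$T\subseteq T^{k+\lfloor(1+\xi)|\Gamma^k|\rfloor},\qquad\xi=(2+o(1))\frac{K\log(nK^2)}m.\tag{19}$$
In particular, OMP perfectly recovers every $K$-sparse signal within $K+\xi K$ iterations.

Here $T^k$ is kept constant after OMP stops. As in Tropp and Gilbert [12], we use the independence of an unselected wrong column from the columns that determine the residual. We apply it at every wrong selection of a prescribed run.

*Proof:* Fix $\varepsilon\in(0,1)$. Such a matrix has $\delta_s\le\delta$ with probability at least $1-2e^{-c\delta^2m}$ whenever $m\ge C\delta^{-2}s\log(en/s)$ [18, Theorem 9.2]. We may therefore assume $\delta_{9K}=o(1)$.

Follow a run until the support is complete or $K$ wrong selections have occurred. Before completion,
$$(1-\delta_{2K})\|\mathbf x_{\Gamma^l}\|_2^2\le\|\mathbf r^l\|_2^2\le\sqrt{|\Gamma^l|}\,\|\Phi'\mathbf r^l\|_\infty\|\mathbf x_{\Gamma^l}\|_2.\tag{20}$$

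First, we discretize the signal. List $T$ as $i_1,\dots,i_s$ in order of selection, with unselected indices last. Let $\mathbf z_r$ be the normalized restriction of $\mathbf x$ to $\{i_r,\dots,i_s\}$, and put $\mathbf z_{s+1}=\mathbf 0$. Then
$$\mathbf z_r=\cos\vartheta_r\,\mathbf e_{i_r}+\sin\vartheta_r\,\mathbf z_{r+1}$$
for angles $\vartheta_r$ between $0$ and a straight angle. Round each angle to a uniform grid of $K^2+1$ points in this range, and define $\hat{\mathbf z}_r$ by the same recursion. The rounding errors add, so $\|\mathbf z_r-\hat{\mathbf z}_r\|_2\le2/K$.

If $\Gamma^l=\{i_r,\dots,i_s\}$, let $\mathbf p^l$ be $\mathbf P_{T^l}^\perp\Phi\hat{\mathbf z}_r$ divided by the larger of one and its norm. By (20), for large $K$, a wrong selection at iteration $l+1$ satisfies
$$|\langle\phi_{t^{l+1}},\mathbf p^l\rangle|\ge(1-\varepsilon)/\sqrt{|\Gamma^l|}.\tag{21}$$

Next, we take a union bound. A *skeleton* consists of the ordered support, the rounded angles, and the pattern of correct and wrong selections. The number of skeletons is at most
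$$Kn^K(K^2+1)^K2^{2K+1}=\exp\big((1+o(1))K\log(nK^2)\big).$$
A skeleton determines the sum $W=\sum_l1/|\Gamma^l|$, taken over those $l$ for which iteration $l+1$ is wrong.

Prescribe a skeleton and its distinct wrong indices. The vector $\mathbf p^l$ and all earlier events (21) depend only on the columns in $T\cup T^l$. By Hoeffding's inequality, (21) has conditional probability at most $2\exp(-(1-\varepsilon)^2m/(2|\Gamma^l|))$. Each wrong index has at most $n$ possible values, and $\log(2n)=o(m/K)$. Hence the probability that all events (21) hold for some choice of wrong indices is at most $\exp(-(1-\varepsilon)^3mW/2)$.

It follows that, with probability tending to one, every run satisfies
$$W\le2(1-\varepsilon)^{-4}K\log(nK^2)/m.\tag{22}$$
Since $|\Gamma^l|$ is nonincreasing, at most $W|\Gamma^k|$ wrong selections follow iteration $k$. For $k=0$ this is less than $K$, so the run was followed to completion. Letting $\varepsilon\to0$ slowly gives (19). The final columns are linearly independent by the RIP, so least squares returns $\mathbf x$. ∎

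### B. Optimality

*Corollary 3.2:* Suppose that $\log K=o(\log n)$, $\log^{16}n=o(w)$ and $w=o(K)$. Fix $\varepsilon\in(0,2)$.

1) If $m\le(2-\varepsilon)K^2\log n/w$, then every sequence of matrices with $\delta_K\to0$ has $E_K(\Phi)>w$ for large $K$.
2) If $m=\lceil(2+\varepsilon)K^2\log n/w\rceil$, then a random sign matrix has $\delta_K=o(1)$ and $E_K(\Phi)\le w$ with probability tending to one.

*Proof:* Appending zero rows changes neither $\delta_K$ nor the runs of OMP. In part 1) we may thus take $m=\lfloor(2-\varepsilon)K^2\log n/w\rfloor$. Then $m\le K^2$, so $\ell\sim\log n$ and $N_0\sim w/(2-\varepsilon)$. Hence (5) holds and Theorem 2.1 applies. Part 2) follows from Theorem 3.1. ∎

### C. Relations to the Previous Bounds

Table I compares the iteration counts.

**TABLE I.** ITERATIONS OF OMP FOR ALL $K$-SPARSE SIGNALS

| Matrices | Iterations | Remarks |
|---|---|---|
| $\delta_{31K}<1/3$ [6] | $30K$ | sufficient |
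| $\delta_{\lceil8.93K\rceil}<0.03248$, unit columns [1] | $6K$ | sufficient |
| $\delta_{\lceil3.8K\rceil}\le2\cdot10^{-5}$ [2] | $\lceil2.8K\rceil$ | sufficient |
| Random signs, $K\log n=o(m)$ | $K+(2+o(1))K^2\log(nK^2)/m$ | sufficient with high probability |
| Any with $\delta_K\to0$, under (5) | $K+(2-o(1))K^2\log(n/m^2)/m$ | necessary |

When $n\ge m^{2+\varepsilon}$ is only polynomial in $m$, the extra iterations in the last two rows still agree up to a constant factor.

For a single signal and a Gaussian matrix, about $2K\log n$ measurements suffice for $K$ iterations [13]. In the setting of Corollary 3.2, recovering all signals in $K+w$ iterations multiplies this figure by $K/w$.

The second condition in (5) cannot simply be dropped. For a prime $p$, DeVore [19] constructs matrices with $m=p^2$, $n=p^6$, unit columns and mutual coherence at most $5/p$. If $10K\le p\le20K$, then $\delta_K<1/2$, and $E_K(\Phi)=0$ by the coherence condition in [3]. Yet $N_0$ has order $\log K$.

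## IV. CONCLUSION

We have determined the number of measurements that OMP needs to recover all $K$-sparse signals in $K+w$ iterations. Among matrices with $\delta_K\to0$ it is $(2+o(1))K^2\log n/w$, provided that $\log K=o(\log n)$ and $\log^{16}n\ll w\ll K$. Random sign matrices attain this value.

We have not optimized the exponent $16$. Our results do not determine the leading constant for fixed $\delta_K$ or for polynomial $n$, and they do not cover matrices without the RIP.

## APPENDIX A
## PROOF OF PROPOSITION 2.3

*Proof:* For large $K$ we have $2N\le K$ and $n\ge2K$. Suppose that $s$, $\eta$ and $\beta$ satisfy
$$\begin{gathered}\max(N,\|\mathbf u\|_1)\le s\le K,\qquad\|\mathbf u\|_2\le\eta\sqrt N,\qquad0<\eta\le\beta,\\\bar\beta:=\beta+2\eta<1,\qquad D:=36\delta_K^2s/\eta^2<\bar K,\qquad s/\beta+D\le K.\end{gathered}\tag{23}$$
We choose these parameters at the end.

First, we construct the signal. If $\|\mathbf z\|_1\le2s$ and $\|\mathbf z\|_2\le2\sqrt s$, then Lemma 2.2 gives $\|(\mathbf{Hz})_S\|_2\le6\delta_K\sqrt s$ for $|S|\le\bar K$. Consequently,
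$$|\{i:|(\mathbf{Hz})_i|\ge\eta\}|\le D.\tag{24}$$
Let $B$ contain the indices with $|(\mathbf{Hu})_i|\ge\eta$ or $|u_i|>\eta$. Then $|B|\le D+N\le K$, and $|(\mathbf{Gu})_i|\le2\eta$ outside $B$. Let $\mathbf v$ be $\mathbf u$ with its entries in $B$ set to zero.

Consider the following program, which resembles the Dantzig selector [20]:
$$\min\|\mathbf x\|_1\quad\text{subject to}\quad\mathbf x_B=\mathbf 0,\quad\|\mathbf x\|_\infty\le\beta,\quad\|\mathbf H(\mathbf x-\mathbf v)\|_\infty\le\eta.$$
The vector $\mathbf v$ is feasible. Let $\mathbf x$ be an extreme point of the set of minimizers. Then $\|\mathbf x\|_1\le s$, so (24) applies to $\mathbf x-\mathbf v$, and at most $D$ of the constraints involving $\mathbf H$ are active.

At most $D$ entries satisfy $0<|x_i|<\beta$. Otherwise, some nonzero direction supported on these entries preserves all active constraints. Small moves in this direction and its opposite are feasible, and the objective is linear along them. This contradicts either minimality or extremality.

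Thus $\mathbf x$ has at most $s/\beta+D\le K$ nonzero entries. By adding sufficiently small entries outside $B$, we obtain a signal with support $T$ of size exactly $K$, with $\|\mathbf x\|_\infty\le\beta$ and $\|\mathbf H(\mathbf x-\mathbf v)\|_\infty\le2\eta$.

Put $\mathbf c=\mathbf{Gu}+\mathbf x$. Then $\|\mathbf c\|_\infty\le1$ and $|c_i|\le\bar\beta$ on $T$. Also, $|c_i|=1$ on a set $F\subseteq B$ of size $N$. From the identity
$$\Phi'\mathbf y-\mathbf c=\mathbf H(\mathbf x-\mathbf v)-\mathbf v-\mathbf G(\mathbf u-\mathbf v)$$
and the fact that $\mathbf u-\mathbf v$ is $K$-sparse, we get
$$\|(\Phi'\mathbf y-\mathbf c)_S\|_2\le\zeta:=5\eta\sqrt N\qquad\text{for }|S|\le N.\tag{25}$$

Second, we run OMP for $k_0$ iterations, where $1\le k_0<N$. For $S=T^k$ with $k\le k_0$, (25) and the RIP give
$$\|\Phi_{F\setminus S}'\mathbf P_S\mathbf y\|_2\le\frac{\delta_K}{1-\delta_K}\|\Phi_S'\mathbf y\|_2\le\frac{\delta_K}{1-\delta_K}(\sqrt{k_0}+\zeta).$$
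Applying (25) to $F\setminus S$, we obtain
$$\|\Phi'\mathbf r^k\|_\infty\ge\mu:=1-\frac{\zeta+\delta_K\sqrt{k_0}}{(1-\delta_K)\sqrt{N-k_0}}.\tag{26}$$
Suppose that $\mu>0$. As in [1], [6], each iteration reduces the squared norm of the residual by at least $\|\Phi'\mathbf r^k\|_\infty^2/(1+\delta_K)$. For $S=T^{k_0}$, this yields
$$\frac{k_0\mu^2}{1+\delta_K}\le\|\mathbf P_S\mathbf y\|_2^2\le\frac{\|\Phi_S'\mathbf y\|_2^2}{1-\delta_K}.$$
Let $w_0=|S\setminus T|$. Since $|T|=K>k_0$, we have $E_K(\Phi)\ge w_0$. Moreover, $\|\mathbf c_S\|_2^2\le w_0+(k_0-w_0)\bar\beta^2$, so that
$$\sqrt{\bar\beta^2+(1-\bar\beta^2)\frac{w_0}{k_0}}\ \ge\ \mu\sqrt{\frac{1-\delta_K}{1+\delta_K}}-\frac\zeta{\sqrt{k_0}}.\tag{27}$$

Finally, we choose the parameters.

1) Take $k_0=\lfloor(1-\delta)^2N/20\rfloor$ and $\beta=\eta$. Then $\mu\ge1-1/\sqrt{19}-C\eta$. For a sufficiently small fixed $\eta=\eta(\delta)$, (27) gives $w_0\ge(1-\delta)k_0/4$. Now take $s=aK$, with $a$ so small that (23) holds and $(1-\delta)k_0/4\ge aN$.

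2) Fix $\alpha<\beta<1$ with $\|\mathbf u\|_1\le\alpha K$ for large $K$, and take $s=\alpha K$. Let $\eta\to0$ so slowly that $\delta_K/\eta\to0$ and $\|\mathbf u\|_2\le\eta\sqrt N$. Then (23) holds. For $k_0=\lfloor\vartheta N\rfloor$ with any fixed $\vartheta\in(0,1)$, the right side of (27) tends to one. Hence $w_0/k_0\to1$, and we let $\vartheta\to1$. ∎

## APPENDIX B
## PROOF OF PROPOSITION 2.4

*Proof:* By scaling, assume $\|\pi\|_1+m\|\pi\|_\infty=1$. Let $\mathbf D=\operatorname{diag}(\sqrt{\pi_i})$ and $N=\lceil3N_0/a\rceil$, with $a$ from Proposition 2.3. We claim that some subspace $\mathcal E\subseteq\mathbb R^n$ of codimension at most $N$ satisfies
$$\|\mathbf{GDd}\|_\infty\le\frac{2\sqrt N}{aK}\|\mathbf d\|_2\qquad\text{for all }\mathbf d\in\mathcal E.\tag{28}$$

Suppose not. Start from $\mathbf z=\mathbf 0$ and maintain $\|\mathbf{GDz}\|_\infty\le1$. Let $F$ index the entries of $\mathbf{GDz}$ of modulus one. While $|F|<N$, the conditions $\mathbf d\perp\mathbf z$ and $(\mathbf{GDd})_F=\mathbf 0$ define a subspace of codimension at most $N$. It contains a unit vector violating (28). Move along this vector until $F$ grows, which takes a step of length at most $aK/\sqrt N$.

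Each step is orthogonal to the current point. After at most $N$ steps, we therefore reach an $N$-decoy $\mathbf u=\mathbf{Dz}$ with $\|\mathbf z\|_2\le aK$. It satisfies $\|\mathbf u\|_1\le aK$ and $\|\mathbf u\|_2^2\le a^2K^2/m\le aN$. Proposition 2.3 gives $E_K(\Phi)\ge3N_0$, contrary to (6). This proves the claim.

For a unit vector $\mathbf p$, the $K$ largest values of $\langle\phi_i,\mathbf p\rangle^2$ sum to at most $2$, and the others are each at most $2/K$. Since $m\ge K$, the operator norm of $\Sigma_\pi$ is at most $2\|\pi\|_\infty+2\|\pi\|_1/K\le2/K$.

The matrices $\Sigma_\pi$ and $\mathbf{DGD}$ have the same nonzero eigenvalues. We bound $\mathbf{DGD}$ row by row on $\mathcal E$ using (28), and by its operator norm on $\mathcal E^\perp$. This gives
$$\|\Sigma_\pi\|_F^2\le\frac{4N}{a^2K^2}+\frac{4N}{K^2}\le\frac{C\ell}m.\qquad∎$$

## APPENDIX C
## PROOF OF PROPOSITION 2.5

Inner products and norms of functions on $A$ are taken with respect to $\pi$. Put $\varepsilon_0=\varepsilon/10$. We first treat one correlation, without the constraint $q\perp\mathcal F$.

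*Lemma C.1:* Let $g\in\mathbb R^A$ and $X,d>0$, with $X\ge\|g\|^2$, and put $\theta_0=d/X$. If $\lambda$ is small enough in terms of $\varepsilon$ and $\kappa$, there are $\theta\in\mathbb R$ and $f=\theta g+b\in\mathbb R^A$ such that

1) $|\theta X+\langle b,g\rangle|=d$,
2) $|\theta|\le2\theta_0$, $\ |f_i|\le C\theta_0|g_i|$, and $|b_i|\le C\theta_0^2g_i^2$,
3) $f_i/\omega_i\ge-1+c_0$ for a constant $c_0\in(0,1)$,
4) $\sum_i\pi_i\omega_i^2\varphi_\lambda(f_i/\omega_i)\le(1+2\varepsilon_0)d^2/(2X)$.

*Proof:* The statement is unchanged when $(g,\theta)$ is replaced by $(-g,-\theta)$. Let $Z=64e^\kappa/\varepsilon_0^2$ and $O=\{i:\theta_0|g_i|>Z\}$. There are two cases.

- *Case $\|g1_O\|^2\ge\varepsilon_0X$.* We may assume that $\bar g=\max(g,0)1_O$ satisfies $\|\bar g\|^2\ge\varepsilon_0X/2$. Take $\theta=0$ and $f=d\bar g/\|\bar g\|^2$. Properties 1)–3) are immediate, and every nonzero $f_i$ exceeds $Z$. For $\lambda\le\frac12$ and $h\ge0$, integrating $\varphi_\lambda''$ twice gives $\varphi_\lambda(h)\le2h^{3/2}$. The sum in 4) is thus at most $2e^{\kappa/2}Z^{-1/2}\|f\|^2\le d^2/(2X)$.

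- *Case $\|g1_O\|^2<\varepsilon_0X$.* With $z_i=\theta g_i/\omega_i$, define
$$\Lambda(\theta)=\frac{\theta^2}2(X-\|g\|^2)+\sum_{i\notin O}\pi_i\omega_i^2(e^{z_i}-1-z_i).$$
The function $\Lambda''$ is convex, and $\bar X:=\Lambda''(0)\ge(1-\varepsilon_0)X$. Hence $\Lambda''\ge\bar X$ on at least one of the two half-lines from zero, which we may take to be $\theta\ge0$. There is then $\theta\in(0,d/\bar X]$ with $\Lambda'(\theta)=d$.

  Set $f_i=\omega_i(e^{z_i}-1)$ outside $O$, and $f_i=0$ on $O$. Property 1) is the equation $\Lambda'(\theta)=d$. Properties 2) and 3) hold because $|z_i|\le2Ze^\kappa$ outside $O$, while $\theta_0|g_i|>Z$ on $O$. For $\varphi_0(h)=(1+h)\log(1+h)-h$,
$$\sum_i\pi_i\omega_i^2\varphi_0(f_i/\omega_i)\le\theta\Lambda'(\theta)-\Lambda(\theta)\le\theta d-\frac{\theta^2\bar X}2\le\frac{d^2}{2\bar X}.$$
As $\lambda\to0$, the ratio $\varphi_\lambda''/\varphi_0''$ tends to one uniformly on compact subsets of $(-1,\infty)$. This gives 4). ∎

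We now prove Proposition 2.5. We apply the lemma to many columns and show that, for one of them, projecting away from $\mathcal F$ has a negligible effect.

*Proof:* A kernel $b$ on $A\times A$ acts by $(bf)_i=\sum_j\pi_jb_{ij}f_j$. We write $b_j$ for its $j$-th column and $\|b\|_{(p)}$ for its Schatten $p$-norm, so that $\|b\|_{(2)}^2=\sum_j\pi_j\|b_j\|^2$. Let $P$ be the orthogonal projection onto $\mathcal F$.

*1) The kernels.* Let $M=\min(K\ell^2,\sqrt{K\ell m})$. By (5), $K\ell=o(M)$ and $M=o(m)$. Define
$$\mathbf R=(\mathbf I+M\Sigma_\pi)^{-1},\qquad\gamma_{ij}=s_is_j\phi_i'\phi_j,\qquad g_{ij}=s_is_j\phi_i'\mathbf R\phi_j.$$
If $\Sigma_\pi$ has eigenvalues $\sigma_1,\dots,\sigma_m$, then $\gamma$ and $g$ commute, and their corresponding nonzero eigenvalues are $\sigma_r$ and $\sigma_r/(1+M\sigma_r)$. In particular,
$$\|Pg\|_{(2)}^2\le3N_0/M^2.\tag{29}$$
Put $X_j=\langle g_j,\gamma_j\rangle=\phi_j'\mathbf R\Sigma_\pi\phi_j$. Then $\|g_j\|^2\le X_j\le\|\gamma_j\|^2$. By the Cauchy–Schwarz inequality,
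$$\sum_j\pi_jX_j=\sum_r\frac{\sigma_r^2}{1+M\sigma_r}\ge\frac{(\operatorname{tr}\Sigma_\pi)^2}{m+M\operatorname{tr}\Sigma_\pi}\ge(1-o(1))\frac{(1-\delta)^2\|\pi\|_1^2}m.$$
Hence the set
$$J_0=\{j\in A:X_j\ge(1-\varepsilon_0)(1-\delta)^2\|\pi\|_1/m\}$$
satisfies
$$\sum_{j\in J_0}\pi_jX_j\ge c/m.\tag{30}$$

For $j\in J_0$, apply Lemma C.1 with $g_j$, $X_j$ and $d=\rho/K$, obtaining $f_j=\theta_jg_j+b_j$. For other $j$, put $b_j=0$. With $Q_{ij}=g_{ij}^2$, the kernel $b$ satisfies
$$|b_{ij}|\le C(m/K)^2Q_{ij}.\tag{31}$$

*2) The nonlinear part.* We bound $b$ by counting four-cycles, as is done for quasi-random graphs [21]. Let $f$ and $\bar f$ be nonnegative functions bounded by a constant. Since $\mathbf R$ is a contraction and $\|\pi\|_\infty\le C/m^2$, (7) gives
$$\langle f,Q\bar f\rangle=\operatorname{tr}(\Sigma_{\pi f}\mathbf R\Sigma_{\pi\bar f}\mathbf R)\le\frac{C\ell}m\Big(\langle f,1\rangle+\frac1m\Big)\Big(\langle\bar f,1\rangle+\frac1m\Big).\tag{32}$$
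The same argument with $\mathbf I$ in place of $\mathbf R$ shows that, for every $J\subseteq A$,
$$\|\gamma\|_{(2)}^2\le\frac{C\ell}m=\frac{CN_0}{K^2},\qquad\sum_{j\in J}\pi_jX_j\le\frac{C\ell}m\Big(\sum_{j\in J}\pi_j+\frac1m\Big).\tag{33}$$

Let $\Delta_i=\|g_i\|^2+1/m$. The functions $Q_i$ and $\Delta$ are bounded by a constant, and $\langle\Delta,1\rangle\le C\ell/m$. Applying (32) twice,
$$\|Q\|_{(4)}^4=\sum_{i,j}\pi_i\pi_jQ_{ij}\langle Q_i,QQ_j\rangle\le\frac{C\ell}m\langle\Delta,Q\Delta\rangle\le C\Big(\frac\ell m\Big)^4.$$
The fourth power of the Schatten $4$-norm is a sum of products of four entries, with positive weights. Therefore (31) implies
$$\|b\|_{(4)}\le C\ell^2/N_0,\qquad\|Pb\|_{(2)}\le(3N_0)^{1/4}\|b\|_{(4)}\le C\ell^2N_0^{-3/4}.\tag{34}$$
These bounds persist if the columns of $b$ are multiplied by arbitrary signs.

The eigenvalues of $\gamma-g$ are $M\sigma_r^2/(1+M\sigma_r)\le M^{1/2}\sigma_r^{3/2}$. Thus
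$$\|\gamma-g\|_{(4/3)}\le M^{1/2}\|\gamma\|_{(2)}^{3/2}\le C\ell N_0^{3/4}/K.\tag{35}$$
Define
$$Y_j=N_0\|Pb_j\|^2+K|\langle Pb_j,\gamma_j\rangle|+K|\langle b_j,\gamma_j-g_j\rangle|.$$
By (33)–(35) and Hölder's inequality for Schatten norms,
$$\sum_j\pi_jY_j\le C\big(\ell^4N_0^{-1/2}+\ell^2N_0^{-1/4}+\ell^3N_0^{-1/4}\big)=o(1/\ell),\tag{36}$$
where the last step uses $\ell^{16}=o(N_0)$.

*3) The choice of $j$.* Fix $\eta>0$. We discard three sets of indices, each of which contributes $o(1/m)$ to $\sum_j\pi_jX_j$:

- Those with $\|Pg_j\|^2>\eta X_j/\ell$. By (29), they contribute at most $3\ell N_0/(\eta M^2)=3(K\ell/M)^2/(\eta m)$.
- Those with $|\langle Pg_j,\gamma_j\rangle|>\eta X_j$. By (29) and (33), they contribute at most $C(K\ell/M)/(\eta m)$.
- Those with $Y_j>\eta$ or $j\in J^*$. Their $\pi$-mass is $o(1/\ell)$, by (36) and $\|\pi\|_\infty\le C/m^2$, so (33) applies.

By (30), some $j\in J_0$ remains. This is still true if $\eta\to0$ sufficiently slowly. For this $j$, set $q=f_j-Pf_j$, which is orthogonal to $\mathcal F$. Since $|\theta_j|\le2\rho/(KX_j)$ and $X_j\ge c/m$, we have
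$$\|f_j\|^2\le Cm/K^2=C\ell/N_0,\qquad\|Pf_j\|^2=o(1/N_0).\tag{37}$$

*4) Verification of (9)–(11).* We expand
$$\langle q,\gamma_j\rangle=\big(\theta_jX_j+\langle b_j,g_j\rangle\big)+\langle b_j,\gamma_j-g_j\rangle-\theta_j\langle Pg_j,\gamma_j\rangle-\langle Pb_j,\gamma_j\rangle.$$
The first term has modulus $\rho/K$, and the other three are $o(1/K)$. This proves (9).

For $h\ge-1+c_0$ and any real $z$, we have
$$\varphi_\lambda(h+z)\le\varphi_\lambda(h)+C|hz|+Cz^2/\lambda,\qquad(1+h+z)_-\le Cz^2.\tag{38}$$
Indeed, if $h+z\ge-1+c_0/2$, this follows from Taylor's formula, since $\varphi_\lambda''\le C$ on $[-1+c_0/2,\infty)$. Otherwise $|z|\ge c_0/2$ and $|h+z|\le1+|z|$, and both bounds follow directly from the definitions.

Apply (38) entrywise with $h=f_j/\omega$ and $z=-Pf_j/\omega$. By (37), passing from $f_j$ to $q$ raises the sum in (10) by at most
$$C\|f_j\|\,\|Pf_j\|+C\ell\|Pf_j\|^2=o(m/K^2).$$
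Together with property 4) of Lemma C.1 and the definition of $J_0$, this proves (10). Finally, (37) and the second inequality in (38) give (11). ∎

## REFERENCES

[1] J. Wang and B. Shim, "Improved recovery bounds of orthogonal matching pursuit using restricted isometry property," preprint, 2012 (early version of arXiv:1211.4293).

[2] J. Wang and B. Shim, "Exact recovery of sparse signals using orthogonal matching pursuit: How many iterations do we need?" *IEEE Trans. Signal Process.*, vol. 64, no. 16, 2016.

[3] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory*, vol. 50, no. 10, 2004.

[4] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inform. Theory*, vol. 51, no. 12, 2005.

[5] Q. Mo, "A sharp restricted isometry constant bound of orthogonal matching pursuit," arXiv:1501.01708, 2015.

[6] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inform. Theory*, vol. 57, no. 9, 2011.

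[7] S. Foucart, "Stability and robustness of weak orthogonal matching pursuits," in *Recent Advances in Harmonic Analysis and Applications*, Springer, 2013.

[8] A. Cohen, W. Dahmen, and R. DeVore, "Orthogonal matching pursuit under the restricted isometry property," *Constr. Approx.*, vol. 45, 2017.

[9] E. Livshitz and V. Temlyakov, "Sparse approximation and recovery by greedy algorithms," *IEEE Trans. Inform. Theory*, vol. 60, no. 7, 2014.

[10] D. L. Donoho, "For most large underdetermined systems of linear equations the minimal $\ell_1$-norm solution is also the sparsest solution," *Comm. Pure Appl. Math.*, vol. 59, no. 6, 2006.

[11] H. Rauhut, "On the impossibility of uniform sparse reconstruction using greedy methods," *Sampl. Theory Signal Image Process.*, vol. 7, no. 2, 2008.

[12] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inform. Theory*, vol. 53, no. 12, 2007.

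[13] A. K. Fletcher and S. Rangan, "Orthogonal matching pursuit: A Brownian motion analysis," *IEEE Trans. Signal Process.*, vol. 60, no. 3, 2012.

[14] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, 1981.

[15] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, vol. 44, no. 5, 2015.

[16] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

[17] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inform. Theory*, vol. 20, no. 3, 1974.

[18] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[19] R. A. DeVore, "Deterministic constructions of compressed sensing matrices," *J. Complexity*, vol. 23, 2007.

[20] E. J. Candès and T. Tao, "The Dantzig selector: Statistical estimation when $p$ is much larger than $n$," *Ann. Statist.*, vol. 35, no. 6, 2007.

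[21] F. R. K. Chung, R. L. Graham, and R. M. Wilson, "Quasi-random graphs," *Combinatorica*, vol. 9, no. 4, 1989.
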